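# Minimax Simulation Budget for Selecting Top-$m$ Alternatives under an Indifference Zone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many simulation replications are needed to select the top-$m$ of $k$ alternatives with error probability at most $\alpha$. Outputs are independent and normal with known variances, the $m$-th and $(m+1)$-th means differ by at least a known $\delta$, and the budget must hold on every sample path. Let $m_0=\min(m,k-m)$ and $K=\max(m,k-m)$. We prove that the least budget of any dynamic policy is
$$(1+o(1))\,\frac{2}{\delta^2}\Big[v\log m_0+v_K\log\frac1\alpha\Big],$$
where $v$ is the sum of all variances and $v_K$ is the sum of the $K$ largest. This holds as $k$ and $m_0/\alpha$ tend to infinity at arbitrary relative speeds, for $\alpha\le1/8$, fixed $\delta$, and variances bounded away from zero and infinity. For fixed $k$, a common variance $\sigma^2$ and $|k-2m|\ge240$, we prove that the optimal worst-case large deviations rate is exactly $\delta^2K/(2\sigma^2(K+1)^2)$. For a common variance and every $k\ge3$, dynamic sampling has a larger worst-case rate than static sampling with the optimal ratios computed from the true means. The gain tends to a factor of four when $m=k/2\to\infty$.

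## 1. Introduction

Stochastic systems are often compared by Monte Carlo simulation, and a decision maker frequently wants several good designs rather than one. This leads to the problem of finding the $m$ largest of $k$ unknown means with a limited number of replications. Ranking and selection treats it in two ways. Fixed-precision procedures guarantee a probability of correct selection whenever the top-$m$ means exceed the others by an indifference parameter $\delta$ (Bechhofer 1954, Koenig and Law 1985). Fixed-budget procedures try to make the probability of false selection (PFS) small with a prescribed number of replications (Chen et al. 2008). We ask for the smallest fixed budget with which a dynamic policy can give the fixed-precision guarantee.

Zhang et al. (2023) formulate top-$m$ selection as a stochastic dynamic program. Extending Glynn and Juneja (2004), they also derive conditions on the static sampling ratios that maximize the large deviations rate of the PFS, and they assess their dynamic policy by its convergence to these ratios. This leaves open what rate a dynamic policy can attain. Recent work for $m=1$ shows that the static ratios do not answer the question. Li and Wan (2026) prove that a consistent policy that tracks them has rate zero when two inferior means tie. Goldberger (2026) proves that no policy matches the static rate at every configuration when $k\ge3$.

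The order $k\delta^{-2}\log(m/\alpha)$ is known from the related problem of selecting $m$ near-best bandit arms (Kalyanakrishnan and Stone 2010, Kalyanakrishnan et al. 2012). Sharp constants are available in narrower settings. For $m=1$ and many arms, Hassidim et al. (2020) give an elimination algorithm and a matching lower bound within a class of such algorithms. For two known output distributions, Malloy and Nowak (2014) find the $k\log m$ threshold for recovering a sparse set. Cohen and Zhao (2015) find the optimal expected sample size with known distributions as $\alpha\to0$; in the normal case it is governed by the smaller of $m$ and $k-m$.

Less is known under a hard budget. Castañón (1995) solves the search for one target with known symmetric distributions. Nitinawarat et al. (2013) bound the rate for finitely many hypotheses. Komiyama et al. (2022) express minimax rates for selecting the best as limits of optimization problems over functions. To our knowledge, the sharp budget for top-$m$ selection with unknown means has not been determined. Our contributions, all for normal outputs with known variances and known $\delta$, are as follows.

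- We determine the minimax budget up to a factor $1+o(1)$ when $k$ and $m_0/\alpha$ are large, $\alpha\le1/8$, and the variances lie in a fixed interval (Theorem 1). One formula covers fixed and exponentially small $\alpha$, and both sparse and dense top sets.
- For fixed $k$ and a common variance, we determine the optimal rate exactly when $|k-2m|\ge240$. For all $k$, $m$ and variances, we determine its reciprocal within an additive term that does not grow with $k$ (Theorem 2).
- In both regimes the cost of confidence is governed by the *larger* of $m$ and $k-m$.

The last point has a simple explanation. Exactly $m$ means lie above the gap, so a single misclassified alternative makes the gap appear at the wrong rank. The policy can detect this and search only the side responsible. A hard budget must allow for that side being the larger one.

Section 2 formulates the problem. Section 3 presents two policies, and Section 4 establishes their asymptotic optimality. Section 5 compares the resulting constants, and Section 6 concludes. Proofs are in the appendix.

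## 2. Problem Formulation

### 2.1. Indifference-Zone Framework

Let $1\le m<k$. Replications of alternative $i$ are $N(\mu_i,\sigma_i^2)$ with known $\sigma_i^2>0$, and all replications are independent. For a set $S$ of $m$ alternatives, define
$$\Theta_S=\{\mu\in\mathbb R^k:\ \mu_i-\mu_j\ge\delta\ \text{ for all } i\in S,\ j\notin S\},\qquad \Theta=\bigcup_S\Theta_S .$$
A *threshold* of $\mu\in\Theta_S$ is a number $t$ such that $\mu_i\ge t+\delta/2$ on $S$ and $\mu_j\le t-\delta/2$ off $S$. The policy knows $\delta$ but no threshold, and the means are otherwise arbitrary.

A policy with budget $T$ chooses each replication from the past observations, possibly at random. It uses at most $T$ replications on every path and returns a set $\widehat S$ of size $m$. Its PFS at $\mu\in\Theta_S$ is $\Pr_\mu\{\widehat S\ne S\}$.

### 2.2. Optimal Budget and Optimal Rate

Let $\mathrm{PFS}^*_T$ be the infimum, over policies with budget $T$, of the supremum of the PFS over $\Theta$. Let $T^*(\alpha)$ be the least budget with which some policy has PFS at most $\alpha$ throughout $\Theta$. With $m_0,K,v,v_K$ as in the abstract, put
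$$\bar\sigma^2=\max_i\sigma_i^2,\qquad \beta=\log\frac1\alpha,\qquad \ell=\log\frac{m_0}{\alpha},\qquad T_0=\frac2{\delta^2}\big(v\log m_0+v_K\beta\big).$$
Since $K\ge k/2$, we have $v\le2v_K$.

Negating the outputs and complementing the selection exchanges $m$ and $k-m$, and the outputs can be rescaled. In Section 3, the propositions and all proofs, we therefore assume
$$\delta=1,\qquad m=m_0\le K=k-m .$$

## 3. Dynamic Allocation Policies

### 3.1. Many Alternatives

An *estimate of precision $n$* for alternative $i$ is the mean of $\lceil\sigma_i^2n\rceil$ new replications. Fix $\eta\in(0,1/10]$ and set
$$h=\lceil\eta^4k\rceil,\qquad J=\lceil1/\eta\rceil,\qquad u=(\beta+\eta\ell)/J,$$
$$n_0=\frac{2(\log k+u)}{(1-3\eta)^2},\qquad n_1=\frac{2u}{(1-3\eta)^2},\qquad n_2=\frac{2(\log k+\beta)}{\eta^2}.$$

**Policy 1 for $m>h$.** The policy keeps a provisional upper set $\mathcal U$, a provisional lower set $\mathcal L$ and a small measured set $\mathcal M$. Each alternative that enters $\mathcal M$ receives one estimate $y_i$ of precision $n_2$.

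1. Estimate every alternative with precision $n_0$. Put the $m-h$ largest in $\mathcal U$, the $K-h$ smallest in $\mathcal L$ and the rest in $\mathcal M$. Let $x^+$ and $x^-$ be the $(m-h+1)$-th and $(m+h)$-th largest estimates.
2. Repeat the following stage $J$ times.
   - Call $t$ a *candidate* if $x^-+\frac12-\eta\le t\le x^+-\frac12+\eta$ and $|y_i-t|\ge\frac12-\eta$ for all $i\in\mathcal M$. Let $d(t)=m-|\mathcal U|-|\{i\in\mathcal M:y_i>t\}|$.
   - If $d(t)>0$ for every candidate, estimate each member of $\mathcal L$ with precision $n_1$. Otherwise, if $d(t)<0$ for every candidate, do the same for $\mathcal U$. Otherwise, estimate the members of both sets with precision $n_1/2$.
   - Move to $\mathcal M$ the members of $\mathcal L$ whose new estimate exceeds $x^-+2\eta$, and the members of $\mathcal U$ whose new estimate is below $x^+-2\eta$. If this would make $|\mathcal M|>(J+3)h$, stop and select arbitrarily.
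3. Select $\mathcal U$ and the $m-|\mathcal U|$ members of $\mathcal M$ with the largest $y_i$.

**Policy 1 for $m\le h$.** Estimate every alternative with precision $2\ell/(1-\eta)^2$ and keep the $m+h$ largest. In round $r=1,2,\dots$, estimate the $s$ survivors with precision $8(\ell+r)$. If $s\le4m$, select the $m$ largest. Otherwise keep the $\lceil s/2\rceil$ largest.

The second branch combines one aggressive elimination, in the spirit of Hassidim et al. (2020), with the halving method of Even-Dar et al. (2006) and Kalyanakrishnan and Stone (2010). The first branch reduces the coefficient of $\beta$ from $v$ to $v_K$.

**Proposition 1.** *Suppose $\sigma_i\le\sigma_+$ for all $i$. There are constants $C_0$, depending only on $\sigma_+$, and $C_\eta\ge1$, depending only on $\eta$, with the following property. If $k,\ell\ge C_\eta$, then Policy 1 uses at most $T_0+C_0\eta k\ell$ replications and has PFS at most $C_\eta\alpha$ throughout $\Theta$.*

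### 3.2. A Fixed Number of Alternatives

For fixed $k$ the cost of locating the gap is no longer negligible. We reduce the dynamic problem to a deterministic one. Let $\kappa_l=\sigma_l^2/\bar\sigma^2\le1$. Given $\nu\in\mathbb R^k$ and a *design* $n\in[0,\infty)^k$, define
$$c_S(n)=\min_{\theta\in\Theta_S}\sum_ln_l(\theta_l-\nu_l)^2,\qquad \Phi_\nu(n)=\sum_l\kappa_ln_l+2\sum_{|S|=m}\big(1-c_S(n)\big)_+ .$$
Here $c_S(n)$ measures the evidence against $S$ when the observed means are $\nu$. We call $\Phi_\nu(n)$ the *price* of the design. It is continuous in $(\nu,n)$ and at least $\sum_l\kappa_ln_l$, so it has a measurable minimizer $n(\nu)$. Suppose that $\Phi_\nu(n(\nu))\le H$ for every $\nu$.

**Policy 2.** Choose integers $b\ge1$ and $B>k$, and let $z=b(B-k)/(\bar\sigma^2H)$. Each alternative $l$ holds a current block of $b$ replications with sample mean $\nu_l$. Each set $S$ has a score, initially zero.

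*Running* a design $n$ is a bookkeeping operation in continuous time. It uses up the block of alternative $l$ at rate $\sigma_l^2n_l$ and raises the score of each $S$ at rate $c_S(n)$. When all $b$ units of a block are used, a new block of that alternative is simulated and $\nu$ is updated.

1. Run $n(\nu)$ for a time $z$.
2. While two sets $S\ne S'$ have scores below $z$, choose $i\in S\setminus S'$ and $j\in S'\setminus S$. Run the design with $n_i=n_j=1$ and all other entries zero until one of the two scores reaches $z$.
3. Select the set whose score is below $z$, or any set if there is none.

Simulating in advance and accounting for the observations later is an idea of Komiyama et al. (2022). Policy 2 serves to establish the optimal rate, and we do not claim that it is computationally efficient.

**Lemma 1.** *Policy 2 has budget $bB$, and its PFS is at most $\Pr\{\chi^2_B\ge z\}$ throughout $\Theta$.*

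**Lemma 2.** *For every $\nu$ there is a design of price at most $\sum_l\kappa_l+2$. If $m=1$, $k\ge10$ and all $\kappa_l=1$, there is one of price at most $k^2/(k-1)$. In both cases the design can be chosen so that $c_S(n)<1$ for at most one $S$.*

**Lemma 3.** *For every $\nu$ there is a design of price at most $v_K/\bar\sigma^2+70$. If all $\kappa_l=1$ and $K-m\ge240$, there is one of price at most $(K+1)^2/K$.*

## 4. Asymptotic Optimality

### 4.1. Asymptotically Optimal Budget

The main difficulty in the lower bound is to show that the two terms of $T_0$ add. We run the policy on configurations with only $m-1$ high means, which lie outside $\Theta$. Its guarantee on $\Theta$ forces it nearly to identify these $m-1$ alternatives, and also to keep searching the others for the missing one.

**Proposition 2.** *Let $k\ge4$, $\alpha\le1/8$, $\eta\in(0,1)$, and $\sigma_i\le\sigma_+$ for all $i$. If a policy with budget $T$ has PFS at most $\alpha$ at every $\mu\in\Theta\cap\{0,1\}^k$, then*
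$$T+4\sigma_+\sqrt T\ \ge\ T_0-\sigma_+^2\big(2\eta k\ell+6\ell+64\cdot4^{1/\eta}k\big).$$

**Theorem 1.** *Fix $\delta>0$, $0<\sigma_-\le\sigma_+$ and $\varepsilon>0$. There is a constant $C$ such that, whenever all $\sigma_i\in[\sigma_-,\sigma_+]$, $\alpha\le1/8$, $k\ge C$ and $m_0/\alpha\ge C$,*
$$1-\varepsilon\ \le\ \frac{\delta^2\,T^*(\alpha)}{2\,[\,v\log m_0+v_K\log(1/\alpha)\,]}\ \le\ 1+\varepsilon .$$

**Remark 1.** Proposition 2 applies even to a policy that is told that the means take two given values. In the regime of Theorem 1, not knowing the location of the gap or the arrangement of the means therefore costs nothing to first order.

### 4.2. Optimal Large Deviations Rate

For fixed $k$, $m$ and variances, let $H^-$ and $H^+$ be the lower and upper limits of $\delta^2T^*(\alpha)/(2\log(1/\alpha))$ as $\alpha\to0$.

**Theorem 2.**

*(a) For all $k$, $m$ and variances,*
$$v_K-\bar\sigma^2\ \le\ H^-\le H^+\ \le\ \min\{v+2\bar\sigma^2,\ v_K+70\bar\sigma^2\}.$$

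*(b) If all variances equal $\sigma^2$, then $H^-\ge\sigma^2(K+1)^2/K$. If also $|k-2m|\ge240$, then $H^-=H^+=\sigma^2(K+1)^2/K$ and*
$$\lim_{T\to\infty}-\frac1T\log\mathrm{PFS}^*_T=\frac{\delta^2K}{2\sigma^2(K+1)^2}.\tag{1}$$

**Corollary 1.** *Fix $\delta$ and a common variance $\sigma^2$. Along any sequence with $|k-2m|\ge240$, $\alpha\le1/8$ and $m_0/\alpha\to\infty$,*
$$T^*(\alpha)\sim\frac{2\sigma^2}{\delta^2}\Big[k\log m_0+\frac{(K+1)^2}{K}\log\frac1\alpha\Big].$$

*Proof of Corollary 1.* Every subsequence has a further subsequence on which either $k\to\infty$, or $(k,m)$ is constant and $\alpha\to0$. Apply Theorem 1 or Theorem 2(b), respectively. ∎

**Remark 2.** With a common variance, the static rate in Zhang et al. (2023) is
$$\min_{i\in S,\,j\notin S}\frac{(\mu_i-\mu_j)^2}{2\sigma^2(1/r_i+1/r_j)} .$$
Its maximum over the ratios $r$ is smallest on $\Theta$ when all these differences equal $\delta$. By symmetry and concavity, the maximum then equals $\delta^2/(2\sigma^2(\sqrt m+\sqrt{k-m})^2)$. For $k\ge3$ we have $k+2<(\sqrt m+\sqrt{k-m})^2$, so Theorem 2(a) gives a strictly larger worst-case rate. For $m=k/2\to\infty$, the ratio of the two rates tends to four.

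**Remark 3.** Consider the Bayesian dynamic program in which both sampling and selection are optimized. Suppose the prior is supported on $\Theta$ and has an atom at each point of $\Theta\cap\{0,\delta\}^k$. The lower bound on the PFS in Theorem 2(b) uses only these points. Under the conditions of (1), the optimal Bayesian PFS therefore also has rate (1).

## 5. Numerical Comparison

Table 1 gives the coefficient $H$ in the worst-case budget $2H\sigma^2\delta^{-2}\log(1/\alpha)$ as $\alpha\to0$, for a common variance. The entries are evaluated from Theorem 2 and Remark 2, not simulated.

**Table 1.** Worst-case budget coefficients.

| $(k,m)$ | Equal allocation | Optimal static ratios | Optimal dynamic policy |
|---|---|---|---|
| (20, 5) | 40 | 37.3 | between 17 and 22 |
| (100, 15) | 200 | 171.4 | between 87 and 102 |
| (1000, 100) | 2000 | 1600.0 | 902.0 |
| (1000, 300) | 2000 | 1916.5 | 702.0 |
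| (1000, 500) | 2000 | 2000.0 | between 502 and 570 |

For $k=1000$, the static requirement rises as $m$ approaches $k/2$, whereas the dynamic requirement falls.

## 6. Conclusions

For normal outputs with known variances and a known gap, we have found the first-order minimax budget for top-$m$ selection when $k$ and $m_0/\alpha$ are large, under the conditions of Theorem 1. We have also found the exact rate for a common variance and $|k-2m|\ge240$. The constants 70 and 240 are not optimized, and we do not claim that (1) holds for all $k$ and $m$. Our guarantees apply only on $\Theta$. Unknown variances, nonnormal outputs and performance at moderate budgets deserve further study.

## Appendix. Theoretical Supplements

### Proof of Proposition 1

Fix $\mu\in\Theta_S$ with threshold $t^*$. Call the members of $S$ *high* and the others *low*. An estimate is *inaccurate* if its absolute error exceeds $\eta$. It *misleads by $x$* if it underestimates a high mean, or overestimates a low mean, by at least $x$. At precision $n$ the latter has probability at most $e^{-nx^2/2}$. Throughout, $k$ and $\ell$ are large in terms of $\eta$, and constants in $O(\cdot)$ depend only on $\sigma_+$.

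An *array* consists of one independent estimate of each alternative. It is *good* if fewer than $h$ entries are inaccurate. An array of precision at least $\eta^2\ell/2$ fails to be good with probability at most
$$2^k\big(2e^{-\eta^4\ell/4}\big)^h\le4^ke^{-\eta^8k\ell/4}\le e^{-\ell}\le\alpha .$$
All arrays below have at least this precision, since $u\ge\eta^2\ell/2$.

In either branch, let $x^-$ be the $(m+h)$-th largest initial estimate. The $m+h$ largest include at least $h$ low alternatives. If the initial array is good, one of these is accurate. This and the mirror argument give
$$x^-\le t^*-\tfrac12+\eta,\qquad\text{and, if } m>h,\qquad x^+\ge t^*+\tfrac12-\eta .\tag{2}$$

**The case $m\le h$.** Under (2), a high alternative is dropped initially only if its estimate misleads by $1-\eta$. Some high estimate does so with probability at most $me^{-\ell}=\alpha$.

In round $r$, an estimate misleads by $1/2$ with probability at most $e^{-\ell-r}$. If $s>4m$, a high alternative is dropped only if one high estimate, or more than $s/4$ low estimates, mislead by $1/2$. By Markov's inequality this has probability at most $(m+4)e^{-\ell-r}\le5\alpha e^{-r}$. A union bound gives the same estimate for an error in the last round. Hence the PFS is at most $5\alpha$.

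The number of survivors decreases geometrically, so the rounds cost $O(h\ell)$. Since $v-v_K\le\sigma_+^2h$, the total cost is at most $2v\ell/(1-\eta)^2+k+O(h\ell)=T_0+O(\eta k\ell)$.

**The case $m>h$: cost.** We have $|\mathcal U|,|\mathcal L|\le K$ and $v/2\le v_K$, so each stage costs at most $v_Kn_1+k$, apart from the $y_i$. The total cost is at most
$$vn_0+Jv_Kn_1+\sigma_+^2(J+3)hn_2+(J+2)k .$$
Here $\log k\le\log m+4\log(1/\eta)$ and $u\le2\eta\ell$. The first two terms are therefore $T_0+O(\eta k\ell)$, and the others are $O(\eta k\ell)$.

**The case $m>h$: error.** Generate in advance, independently, the initial array, all the $y_i$, and two arrays for each stage, of precisions $n_1$ and $n_1/2$. The policy pays only for the entries it reads, and its law is unchanged. Let $\mathcal G$ be the event that these $2J+1$ arrays are good and no $y_i$ is inaccurate. Then $\Pr(\mathcal G^c)\le(2J+3)\alpha$.

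An alternative moves only if its initial or current estimate is inaccurate. On $\mathcal G$ we thus have $|\mathcal M|\le2h+h+Jh$, so the policy does not stop early.

Call the high members of $\mathcal L$ and the low members of $\mathcal U$ *hidden*. On $\mathcal G$, the selection is correct if none is hidden at the end. Also, by (2), $t^*$ is always a candidate, and
$$d(t^*)=|\mathcal L\cap S|-|\mathcal U\setminus S| .$$

Call an alternative a *suspect* if its initial estimate misleads by $1-\eta$, and let $N$ be the number of suspects. On $\mathcal G$, every hidden alternative is a suspect. Alternatives are suspects independently, each with probability at most $e^{-u}/k$. Hence $\Pr\{N=n\}\le e^{-un}/n!$.

Call a stage *deceptive* if at least one of the following occurs in its arrays:

- (i) a suspect's estimate of precision $n_1$ misleads by $1-3\eta$;
- (ii) two suspects' estimates of precision $n_1/2$ each mislead by $1-3\eta$;
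- (iii) a suspect's estimate of precision $n_1/2$ misleads by $2(1-3\eta)$.

Given the initial array, the stages are deceptive independently, each with probability at most $2N^2e^{-u}$.

We claim that, on $\mathcal G$, a stage is deceptive if it begins with a hidden alternative and moves no hidden alternative. By (2), a hidden alternative that is estimated and does not move has an estimate that misleads by $1-3\eta$. There are three possibilities.

- If only one side is estimated, the sign of $d(t^*)$ shows that this side contains a hidden alternative. Then (i) occurs.
- If both sides are estimated and $d(t^*)=0$, each side contains a hidden alternative. Then (ii) occurs.
- Suppose both sides are estimated and $d(t^*)>0$; the case $d(t^*)<0$ is symmetric. Some candidate $t$ has $d(t)\le0$, so some $i\in\mathcal M$ has $t<y_i\le t^*$. As both are candidates, $t^*\ge t+1-2\eta\ge x^-+\frac32-3\eta$. The set $\mathcal L$ has a hidden member, whose mean is at least $x^-+2-3\eta$ and whose estimate is at most $x^-+2\eta$. Then (iii) occurs.

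At most $N$ stages move a hidden alternative. A false selection on $\mathcal G$ thus requires $N\ge1$ and at least $J-N$ deceptive stages. Given $N=n$, this has probability at most $(4n^2)^Je^{-u(J-n)}$, a bound that is trivial for $n\ge J$. Therefore
$$\mathrm{PFS}\le(2J+3)\alpha+e^{-uJ}\sum_{n\ge1}\frac{(4n^2)^J}{n!}\le C_\eta\alpha .\qquad∎$$

### Proof of Proposition 2

By adding ignored replications, we may assume that the policy uses exactly $T$. For a set $S$ of any size, let $\mathbb P_S$ be the law of the history, including $\widehat S$, when the means are 1 on $S$ and 0 elsewhere. Then $d\mathbb P_S/d\mathbb P_\emptyset=\prod_{i\in S}\Lambda_i$, where $\sigma_i^2\log\Lambda_i$ is the sum of $X-\frac12$ over the replications $X$ of alternative $i$.

Let $D$ be a set of $K$ alternatives with the largest variances, and let $\gamma=4^{-1/\eta}$. Put $\omega_i=\gamma$ on $D$, $\omega_i=1$ off $D$, and $\lambda_i=\omega_i\Lambda_i$. Write $\omega_S$ and $\lambda_S$ for products over $S$, and define
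$$Z_r=\sum_{|S|=r}\omega_S,\qquad E_r=\sum_{|S|=r}\lambda_S,\qquad F=\sum_{|S|=m,\ S\ne\widehat S}\lambda_S .$$
Then $\mathbb E_\emptyset E_r=Z_r$, and the hypothesis gives $\mathbb E_\emptyset F\le\alpha Z_m$. From $rZ_r=\sum_{|S|=r-1}\omega_S\sum_{i\notin S}\omega_i$ we obtain
$$Z_m/Z_{m-1}\le k/m,\qquad Z_{m-2}/Z_{m-1}\le1/\gamma\quad(m\ge2).\tag{3}$$

Define a law $\mathbb Q$ as follows. Draw a set $R$ of size $m-1$ with probability $\omega_R/Z_{m-1}$, and run the policy under $\mathbb P_R$. Then draw $R'$ from the posterior probabilities $\lambda_{R'}/E_{m-1}$, independently of $R$ given the history. The pair consisting of $R$ and the history has density $\lambda_R/Z_{m-1}$ with respect to counting measure times $\mathbb P_\emptyset$. Let $G=\{|R\setminus R'|\le1\}$.

**Step 1: $\mathbb Q(G)\ge1/2$.** This is trivial for $m\le2$. Otherwise we adapt the standard counting proof that elementary symmetric polynomials are log-concave.

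Group ordered pairs of sets by their intersection and their symmetric difference, of sizes $m-1-d$ and $2d$. The product of the two $\lambda$-weights is constant within a group. A group contains $\binom{2d}{d}$ pairs of sizes $(m-1,m-1)$ and $\binom{2d}{d+1}$ pairs of sizes $(m,m-2)$. At most one of the latter has first member $\widehat S$. For $d\ge2$,
$$\binom{2d}{d}\le2\Big[\binom{2d}{d+1}-1\Big].$$
Hence $p=\mathbb Q(G^c\mid\text{history})$ satisfies $pE_{m-1}^2\le2FE_{m-2}$. The same grouping gives $Z_mZ_{m-2}\le Z_{m-1}^2$. By $p\le\sqrt p$ and the Cauchy–Schwarz inequality,
$$\mathbb Q(G^c)\le\frac{\mathbb E_\emptyset[\sqrt p\,E_{m-1}]}{Z_{m-1}}\le\frac{\sqrt{2\alpha Z_mZ_{m-2}}}{Z_{m-1}}\le\sqrt{2\alpha}\le\frac12 .$$

**Step 2: bounds on the likelihood ratios.** Let
$$I_1=R\cap R',\qquad I_0=\{j\notin R\cup R':\ R\cup\{j\}\ne\widehat S\}.$$
On $G$, at most three alternatives lie outside $I_1\cup I_0$.

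Fix the history and $R'$, and let $R$ range over the sets with $|R\setminus R'|\le1$. A set $S=R\cup\{j\}$ with $j\in I_0$ arises at most twice, because $j\in S\setminus R'$ and $|S\setminus R'|\le2$. Likewise, a set $S=R\setminus\{i\}$ with $i\in I_1$ arises at most twice, because $i\in R'\setminus S$ and $|R'\setminus S|\le2$. Therefore
$$\mathbb E_{\mathbb Q}\Big[\mathbf 1_G\sum_{j\in I_0}\lambda_j\Big]\le\frac{2\alpha Z_m}{Z_{m-1}},\qquad \mathbb E_{\mathbb Q}\Big[\mathbf 1_G\sum_{i\in I_1}\lambda_i^{-1}\Big]\le\frac{2Z_{m-2}}{Z_{m-1}},\tag{4}$$
where $I_1=\emptyset$ and $Z_{-1}=0$ if $m=1$.

Let $Y_i=\log\Lambda_i$ for $i\in R$ and $Y_i=-\log\Lambda_i$ otherwise. Given $R$, each $e^{-Y_i}$ is a likelihood ratio with respect to $\mathbb P_R$, so it has mean one. By (3) and (4), the variable
$$W=\mathbf 1_G\Big(m\sum_{i\in I_1}e^{-Y_i}+\frac m\alpha\sum_{j\in I_0}e^{-Y_j}\Big)+\sum_{i=1}^ke^{-Y_i}$$
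has mean at most $2m/\gamma+2k/\gamma+k\le4k/\gamma$.

**Step 3: counting replications.** We have $\sum_i\sigma_i^2Y_i=T/2+M$, where $M$ is a sum of martingale differences with variance at most $\sigma_+^2T$. Since $Z_{m-1}\ge1$, we also have $\mathbb Q\{|R\cap D|>\eta k\}\le2^k\gamma^{\eta k}=2^{-k}$. The four events
$$G,\qquad M\le2\sigma_+\sqrt T,\qquad W\le32k/\gamma,\qquad |R\cap D|\le\eta k$$
fail with probabilities at most $\frac12,\frac14,\frac18,\frac1{16}$. Hence some outcome satisfies all four.

At that outcome use $y\ge\log c-ce^{-y}$, with $c=m$ on $I_1$, $c=m/\alpha$ on $I_0$, and $c=1$ elsewhere. This gives
$$\frac T2+2\sigma_+\sqrt T\ \ge\ v\log m+\beta\sum_{j\notin R}\sigma_j^2-3\sigma_+^2\ell-\frac{32\sigma_+^2k}{\gamma}.$$
The result follows from $\sum_{j\notin R}\sigma_j^2\ge v_K-\eta k\sigma_+^2$ and $\beta\le\ell$. ∎

### Proof of Theorem 1

We have $T_0\ge2v_K\ell\ge\sigma_-^2k\ell$. Apply Proposition 1 with $\alpha/C_\eta$ in place of $\alpha$. This raises $\ell$ and $\beta$ by a constant, so for large $k$ and $\ell$ it gives $T^*(\alpha)\le(1+O(\eta))T_0$. Proposition 2 gives $T^*(\alpha)\ge(1-O(\eta))T_0$ for large $k$ and $\ell$. The implied constants depend only on $\sigma_\pm$. Choose $\eta$ small and then $C$ large. ∎

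### Proof of Lemma 1

After Step 1 of Policy 2, the total shortfall of the scores below $z$ is at most $\int_0^z\sum_S(1-c_S)_+\,ds$. In Step 2, with $g=\nu_i-\nu_j$,
$$c_S+c_{S'}=\tfrac12(1-g)_+^2+\tfrac12(1+g)_+^2\ge1.\tag{5}$$
So the shortfall falls at rate at least one, while replications are used at rate at most $2\bar\sigma^2$. The total use in both steps is at most $\bar\sigma^2\int_0^z\Phi_\nu(n(\nu))\,ds\le b(B-k)$. At most $B-k$ blocks are exhausted, so at most $B$ are simulated.

Let $\mu\in\Theta_S$. Since $c_S(n)\le\sum_ln_l(\nu_l-\mu_l)^2$, the score of $S$ is at most the sum of $b(\nu_l-\mu_l)^2/\sigma_l^2$ over all simulated blocks. In the order of simulation, the standardized block errors are independent standard normal variables. The score of $S$ is thus bounded by a $\chi^2_B$ variable. A false selection requires this score to reach $z$. ∎

### Proof of Lemma 2

**Duality.** Let $\mathcal C$ be the set of $(P,y)\in\mathbb R\times\mathbb R^k$ such that, for some $p_S\in[0,2]$ and $\theta^S\in\Theta_S$,
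$$P=\sum_Sp_S,\qquad y_l\ge\sum_Sp_S(\theta^S_l-\nu_l)^2\quad\text{for all } l.$$
The set $\mathcal C$ is convex, by Jensen's inequality and the convexity of each $\Theta_S$. Let $P^*=\sup\{P:(P,y)\in\mathcal C,\ y\le\kappa\}$. The point $(0,0)$ is strictly feasible, so there is a Lagrange multiplier $n\ge0$ with $P+n\cdot(\kappa-y)\le P^*$ on $\mathcal C$. The supremum of the left side over $\mathcal C$ is $\Phi_\nu(n)$. It suffices to bound $P^*$.

Take a feasible point with $P>0$. Draw $S$ with probability $p_S/P\le2/P$, and let $\theta=\theta^S$ have threshold $t$. Then $\operatorname{Var}\theta_l\le\kappa_l/P$. Put $\pi_l=\Pr\{l\in S\}$, $s_l=\sqrt{\pi_l(1-\pi_l)}$ and $\xi_l=\mathbf 1\{l\in S\}-\pi_l$. Since $\sum_l\xi_l=0$,
$$\sum_l\xi_l\theta_l=\sum_l\xi_l(\theta_l-t)\ge\tfrac12\sum_l|\xi_l| .$$
Taking expectations gives
$$\sum_ls_l^2\le\sum_l\operatorname{Cov}(\xi_l,\theta_l)\le P^{-1/2}\sum_l\sqrt{\kappa_l}\,s_l .\tag{6}$$

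**The general bound.** By (6) and the Cauchy–Schwarz inequality, $P\sum_ls_l^2\le\sum_l\kappa_l$. For an independent copy $S'$ of $S$,
$$\sum_ls_l^2=\mathbb E|S\setminus S'|\ge\Pr\{S\ne S'\}\ge1-2/P .$$
Hence $P\le\sum_l\kappa_l+2$.

**The bound for $m=1$.** Let $s_*=\sqrt{k-1}/k\le3/10$, and suppose $P>s_*^{-2}$. Then $\pi_l\le2/k\le1/5$ and $s_l\le2/5$, so $s_l+s_*\le7/10\le1-\pi_l-1/k$. The identity $s_l^2-s_*^2=(\pi_l-1/k)(1-\pi_l-1/k)$ now gives $|s_l-s_*|\ge|\pi_l-1/k|$. Since $\sum_l\pi_l=1$, we have $\sum_l(s_l^2-s_*^2)=-\sum_l(\pi_l-1/k)^2$. Therefore
$$2\sum_ls_l(s_l-s_*)=\sum_l(s_l-s_*)^2-\sum_l(\pi_l-1/k)^2\ge0 .$$
This contradicts (6), because $P^{-1/2}<s_*$ and $\sum_ls_l>0$.

**One exceptional set.** Each $c_S$ is nonnegative, homogeneous and superadditive in $n$. Suppose two sets have values below one, and let $n'$ be their pair design from (5). Add $sn'$ to $n$, where $s$ is the first value at which $c_S(n)+s\,c_S(n')=1$ for one of the two sets. The first term of the price rises by at most $2s$, and the second falls by at least $2s$. The number of sets with value below one decreases, so the step can be repeated until at most one remains. ∎

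### Proof of Lemma 3

Relabel and translate so that $\nu_1\ge\dots\ge\nu_k$ and $\nu_m=0$. Put
$$x_l=|\nu_l|,\quad U=\{1,\dots,m\},\quad A=\{m,\dots,k\},\quad O=\{j>m:x_j>\tfrac14\},\quad V=v_K/\bar\sigma^2 .$$
Then $\sum_l\kappa_l\le2V$. For $\theta\in\Theta_S$ with threshold $t$, let $e_l=|\theta_l-\nu_l|$. A design *covers* $\theta$ if $\sum_ln_le_l^2\ge1$. Weights assigned to the same alternative below are added. We use three facts.

**(F1)** If $m\notin S$, then $S$ contains some $l>m$. If $m\in S\ne U$, then $S$ omits some $l<m$. For any such $l$ we have $e_m+e_l\ge1+x_l$. By the Cauchy–Schwarz inequality, $\theta$ is covered if $n_m\ge16$ and $n_l\ge w(x_l)$, where
$$w(x)=\frac1{(1+x)^2-1/16}.$$

**(F2)** Let $n_m\ge16$, so that $\theta$ is covered unless $e_m<\frac14$. Suppose $e_m<\frac14$. If $m\in S$, then $t<-\frac14$ and $\theta_l<-\frac34$ off $S$. If $m\notin S$, then $t>\frac14$ and $\theta_l>\frac34$ on $S$.

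**(F3)** Let $A'\subseteq A$, and let $n'$ be a design for selecting the single best member of $A'$, with values $c_j(n')$. If $t\ge0$ and $j\in S\cap A'$, then $\sum_{l\in A'}n'_le_l^2\ge c_j(n')$.

To see (F3), keep $\theta_j$ and replace every other $\theta_l$, $l\in A'$, by $\min(\nu_l,t-\frac12)$. Then $j$ is best by a margin of at least one. The new deviation $(\nu_l-t+\frac12)_+$ is at most $e_l$. This is clear for $l\notin S$, and for $l\in S$ it follows from $e_l\ge t+\frac12-\nu_l$ and $\nu_l\le t$.

Let $\varphi(x)=(\frac34-x)_+^2$. We have $w\le\frac25(1+4\varphi)$. For $x\ge\frac34$ this follows from $w\le\frac13$. For $y=\frac34-x\in[0,\frac34]$ it follows from $w=2/(6-7y+2y^2)$ and
$$(1+4y^2)(6-7y+2y^2)-5=(1-y)\big[(1-3y)^2+y^2(11-8y)\big]\ge0 .$$
Put $\rho_-=\sum_{j>m}\kappa_j\varphi(x_j)$ and $\rho_+=\sum_{i<m}\kappa_i\varphi(x_i)$.

**Case 1: $\rho_-,\rho_+\le V/24$.** Take $n_m=16$ and $n_l=w(x_l)$ for $l\ne m$. By (F1), $c_S\ge1$ for all $S\ne U$. The price is at most
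$$18+\tfrac25\big(2V+\tfrac{V}{3}\big)=18+\tfrac{14}{15}V .$$

**Case 2: $\rho_->V/24$.** Give weight 16 to alternative $m$ and weight $24/V$ to every alternative, at total cost at most 64. Suppose $m\in S$ and $e_m<\frac14$. By (F2), the $K$ alternatives outside $S$ satisfy $e_l\ge(\nu_l+\frac34)_+$. Their squared deviations sum to at least $\sum_{j>m}\varphi(x_j)>V/24$. So every $\theta$ with $m\in S$ is covered.

Next give weight $w(\frac14)=\frac23$ to each member of $O$. If $A'=A\setminus O$ has at least two members, add the design of Lemma 2 for selecting the best of $A'$. Give its exceptional index, if there is one, a further weight $w(0)=\frac{16}{15}$.

Suppose $m\notin S$ and $e_m<\frac14$. Then $t>0$, and $S$ contains some $j>m$. If $j$ is in $O$ or is the exceptional index, (F1) covers $\theta$. Otherwise (F3) does. Thus all $c_S\ge1$. Since $\sum_{l\in A}\kappa_l\le V+1$, the price is at most
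$$V+69-\tfrac13\sum_{j\in O}\kappa_j .$$

**Case 3: $\rho_+>V/24$.** Use the weights 16 and $24/V$ as before. If $m\notin S$ and $e_m<\frac14$, the $m$ members of $S$ satisfy $e_l\ge(\frac34-\nu_l)_+$. Their squared deviations sum to at least $\rho_+$, so every $\theta$ with $m\notin S$ is covered.

Add the design of Lemma 2 for selecting the worst member of $U$, with a further weight $\frac{16}{15}$ on its exceptional index. If $m\in S\ne U$ and $e_m<\frac14$, then $t<0$ and $S$ omits some $i<m$. Either (F1) or the mirror image of (F3) covers $\theta$. Only $c_U$ can be below one, so the price is at most
$$\sum_{i\in U}\kappa_i+70\le V+70 .$$

These cases prove the first assertion. They use the general bound of Lemma 2 on subsets of the alternatives, which is valid because its proof holds for any positive $\kappa_l$.

**The exact bound.** Let all $\kappa_l=1$ and $K-m\ge240$, so that $V=K>240$. If $|O|\ge201$, each of the three cases gives a price at most $K+2<(K+1)^2/K$.

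Suppose $|O|\le200$. Use only the design $n'$ of Lemma 2 for selecting the best of the $K+1$ members of $A$. In that problem its price is at most $(K+1)^2/K$, and $c_i(n')\ge1$ for all $i$ except possibly one index $i_0$. Raising $\nu_i$ to 1 makes $i$ best in $A$ by a margin of at least one. Hence
$$n'_i(1+x_i)^2\ge1\qquad(i\in A,\ i\ne i_0).$$

Every set $S$ of size $m$ meets $A$. If $S\cap A=\{i\}$, then $S=\{1,\dots,m-1,i\}$ and $c_S(n')\ge c_i(n')$. It remains to cover every $\theta\in\Theta_S$ with $|S\cap A|\ge2$.

If $t\ge0$, apply (F3) with some $j\ne i_0$. If $t<0$, the set $A\setminus S$ has at least $K+1-m\ge241$ members, of which at least 40 lie outside $O\cup\{i_0\}$. Each of these has $e_l\ge\frac14$ and $n'_l\ge\frac{16}{25}$, so $\theta$ is covered. The price in the top-$m$ problem is therefore at most $(K+1)^2/K$. ∎

### Proof of Theorem 2

**Upper bounds on the PFS.** Use Policy 2 with $b=B=\lfloor\sqrt T\rfloor$. For $z\ge B$, Chernoff's bound gives $\Pr\{\chi^2_B\ge z\}\le(ez/B)^{B/2}e^{-z/2}$. By Lemma 1,
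$$\log\mathrm{PFS}^*_T\le-\frac{T}{2\bar\sigma^2H}+O(\sqrt T\log T).$$
Hence $H^+\le\bar\sigma^2H$, and Lemmas 2 and 3 supply the stated values of $H$.

**A change of measure.** Let $A$ consist of $a=K+1$ alternatives with the largest variances, and let $R$ be its complement. For $i\in A$, put $S_i=R\cup\{i\}$, and let $\mathbb P_{S_i}$ be as in the proof of Proposition 2.

Let $\mathbb Q$ be any law under which each replication is conditionally normal, with the correct variance and with a mean in $[0,1]$ determined by the past. Then $\log(d\mathbb P_{S_i}/d\mathbb Q)=M_i-D_i$. Here $D_i$ is the sum, over replications, of the squared difference of the two means divided by twice the variance. The term $M_i$ is a $\mathbb Q$-martingale with variance $O(T)$.

Suppose that on every path some $i\in A$ has $S_i\ne\widehat S$ and $D_i\le D$. By Jensen's inequality,
$$\sum_{i\in A}\mathbb P_{S_i}\{\widehat S\ne S_i\}\ge e^{-D}\,\mathbb E_{\mathbb Q}\,e^{-\max_i|M_i|}\ge e^{-D-O(\sqrt T)},\tag{7}$$
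uniformly over policies with budget $T$.

**Lower bound in (a).** Take $\mathbb Q=\mathbb P_R$. Then $D_i=T_i/(2\sigma_i^2)$, where $T_i$ counts the replications of $i$. At least $K$ members of $A$ have $S_i\ne\widehat S$. Their variances sum to at least $s=\sum_{i\in A}\sigma_i^2-\bar\sigma^2$, which exceeds $v_K-\bar\sigma^2$. One of them has $D_i\le T/(2s)$, so (7) gives $H^-\ge s$.

**Lower bound in (b).** We use an adversary of the kind familiar from coding with feedback (Berlekamp 1964). Under $\mathbb Q$, members of $R$ have mean 1. A replication of $l\in A$ is either *low*, with mean $1/a$, or *high*, with mean $1-1/a$. A low replication gives one charge to $l$. A high replication gives one charge to every other member of $A$.

Let $q=\lceil T/a\rceil$, and call a member of $A$ *alive* while it has at most $q$ charges. The replication is high if exactly two members are alive, $l$ is one of them, and $l$ has $q$ charges. Otherwise it is low.

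At least two members stay alive. Indeed, their number could fall to one only if all members already had at least $q$ charges. But the sum of the charges, each capped at $q$, rises by at most one per replication, because high replications occur only when two members are alive. Before any of the $T$ replications, this sum is below $T\le aq$.

For a replication from $A$, the means under $\mathbb Q$ and $\mathbb P_{S_i}$ differ by $1-1/a$ if it charges $i$, and by $1/a$ otherwise. Every $i$ that is alive at the end thus satisfies
$$2\sigma^2D_i\le\frac T{a^2}+\Big(1-\frac2a\Big)q\le\frac{KT}{(K+1)^2}+1 .$$
One such $i$ has $S_i\ne\widehat S$. By (7),
$$\log\mathrm{PFS}^*_T\ge-\frac{KT}{2\sigma^2(K+1)^2}-O(\sqrt T).$$
This gives $H^-\ge\sigma^2(K+1)^2/K$. Together with the upper bound, it gives (1) when $K-m\ge240$. ∎
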